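# TWO GROWTH THRESHOLDS FOR NECESSARY CONDITIONS IN AUTONOMOUS CONVEX-VALUED DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Mayer problems for an autonomous differential inclusion with closed, convex, possibly unbounded velocity sets. The Lipschitz modulus of these sets within the ball of radius $\rho$ is $\omega(\rho)$, where $\omega(\rho)/\rho$ is nondecreasing. Loewen and Rockafellar proved necessary conditions for arbitrary absolutely continuous minimizers when $\omega$ is linear. We show that their conditions hold for all problems with modulus $\omega$ if and only if $\omega(\rho)=O(\rho)$. It is enough, however, to impose the linear bound up to a change of clock. The ordinary modulus may then be quadratic, and need not be integrable along the minimizer. Without state constraints, a weaker set of conditions has a different threshold. These are the maximum condition with an almost everywhere nonzero covector, and the Euler-Lagrange inclusion away from a singular set. They hold for all minimizers whose endpoints do not already minimize the cost locally on the endpoint set if and only if $\int^\infty d\rho/\omega(\rho)=\infty$.

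**Key words.** Optimal control, differential inclusion, sub-Lipschitzian multifunction, Euler-Lagrange inclusion, Osgood condition

**AMS subject classifications.** 49K21, 34A60

Our subject is the following problem, in which the unknown is an absolutely continuous arc $x\colon[a,b]\to\mathbb R^n$ and the sets $F(x)$ are closed and convex:

$$
(P)\qquad\left[\begin{array}{l}\text{minimize }\ell(x(a),x(b))\\ \text{subject to }\dot x(t)\in F(x(t))\ \text{ a.e. }t\in[a,b],\\ \qquad (x(a),x(b))\in S,\quad x(t)\in X\ \ \forall t\in[a,b].\end{array}\right.
$$

To accommodate unbounded velocity sets, Loewen and Rockafellar [13] worked with estimates of the form
$$F(y)\cap\rho\mathbb B\subseteq F(x)+\omega(\rho)|y-x|\mathbb B .$$
Their main theorem has two branches. If the minimizer is Lipschitzian, $\omega$ is unrestricted. If it is only absolutely continuous, $\omega$ may grow at most linearly. We ask what lies between these branches. How fast may $\omega$ grow before a minimizer escapes the necessary conditions, and do all the conditions fail at the same rate?

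For $\omega(\rho)/\rho$ nondecreasing, the answer has three parts.

First, the full set of conditions in [13] can fail for every superlinear $\omega$. This happens already in the plane, with a smooth cost, a free right endpoint and no state constraint.

Second, the linear bound is needed only for the cone generated by $\{1\}\times F(x)$. Under this weaker hypothesis we recover all the conclusions of [13], with a constant Hamiltonian, for a fixed set $X$ satisfying the constraint qualification used there. The hypothesis covers every system $A(x)\dot x+g(x)\in D$ with smooth coefficients and closed convex $D$ that satisfies Robinson's condition.

Third, when there is no state constraint, the maximum condition and a local Euler-Lagrange inclusion survive exactly as long as
$$\int_1^\infty\frac{d\rho}{\omega(\rho)}=\infty. \tag{O}$$
Here we set aside minimizers whose endpoints already minimize $\ell$ locally on $S$. When (O) fails, the optimal velocity can lie in the *interior* of the velocity set at every instant but the last. Thus the moduli $\rho$, $\rho\log\rho$ and $\rho(\log\rho)^2$ represent three different regimes.

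The conditions of [13] have been extended to nonconvex velocity sets and to more flexible Lipschitz hypotheses by Ioffe [10], Vinter and Zheng [18], and Clarke [4]. Mixed constraints are treated on this basis in [5], [12]. Each of these results requires a pseudo-Lipschitz rank that is integrable along the optimal arc, and our positive results do not. In exchange we rely on convexity and autonomy. Ball and Mizel [2] showed that minimizers can violate the Euler equation. Our examples locate the rates of growth at which such failures begin.

Several ingredients have precedents. Reparametrization by arc length is classical for unbounded controls [19], [9], [15]. Changes of time also underlie the necessary conditions of [3] and the approximation theorems of [1], [14]. Lipschitz continuity of an unbounded multifunction measured through its directions is the idea of Galbraith's cosmically Lipschitz mappings [7]. Ioffe [11] proved existence and relaxation theorems for unbounded inclusions. Lemma 4.2 and Example 5.2 are analogues of the push-up principle in Lorentzian geometry and of its failure for Hölder metrics [8]. Our counterexamples differ in being Lipschitzian on every bounded set of velocities.

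The proofs rest on one observation. Convexity allows a motion to be slowed to speed $\rho$, at the price of a delay of order $1/\rho$ per unit length. At that speed, an error $\delta$ in the state produces an error of order $\delta\omega(\rho)/\rho$ per unit length. The best compromise between the two errors is an Osgood modulus in $\delta$ when (O) holds.

Section 1 states the hypotheses and the known results we use. Section 2 localizes the problem in arc length. Sections 3 and 4 prove the necessary conditions, and Section 5 shows that both thresholds are exact. We write $\mathbb B$ for the closed unit ball, $N$ and $\partial$ for limiting normals and subgradients, and $\overline N$ and $\overline\partial$ for those of Clarke.

## 1. Hypotheses and Preliminary Results.

Throughout the paper we assume the following.

(H1) The function $\ell$ is locally Lipschitz, and the sets $S$ and $X$ are closed.

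(H2) The multifunction $F$ has nonempty closed convex values on an open set $\Omega\subseteq\mathbb R^n$, in which all trajectories are required to lie.

An admissible arc *solves* $(P)$ if it is optimal among the admissible arcs in some uniform neighbourhood of it.

A *growth function* is a function $\omega(\rho)=\rho k(\rho)$, where $k\colon[1,\infty)\to(0,\infty)$ is nondecreasing. We associate with $F$ the convex cones
$$K(x):=\{(\tau,\tau v):\tau\ge0,\ v\in F(x)\}\subseteq\mathbb R\times\mathbb R^n ,$$
and write $w_0$ for the first coordinate of a vector $w\in\mathbb R\times\mathbb R^n$.

**1.1. DEFINITION.** Let $\omega$ be a growth function.

(a) $F$ is *$\omega$-sub-Lipschitzian* if for each compact $Q\subseteq\Omega$ there is a constant $c$ such that
$$F(y)\cap\rho\mathbb B\subseteq F(x)+c\,\omega(\rho)|y-x|\mathbb B\qquad\forall x,y\in Q,\ \rho\ge1 .$$

(b) $F$ is *projectively $\omega$-sub-Lipschitzian* if for each compact $Q\subseteq\Omega$ there is a constant $c$ such that
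$$\{1\}\times(F(y)\cap\rho\mathbb B)\subseteq K(x)+c\,\omega(\rho)|y-x|\mathbb B\qquad\forall x,y\in Q,\ \rho\ge1 .$$

For $\omega(\rho)=\rho$, property (a) is the autonomous form of the hypothesis imposed in [13] on problems with non-Lipschitzian minimizers. Clearly (a) implies (b).

In the other direction, suppose $|v|\le\rho$ and $|(\tau,\tau v')-(1,v)|\le d\le\frac12$. Then $|v'-v|\le4\rho d$. So (b) makes $F$ sub-Lipschitzian in the sense of [13, Def. 2.3(a)], with a modulus of order $\rho\,\omega(\rho)$. In particular $F$ has closed graph in $\Omega\times\mathbb R^n$ and is inner semicontinuous, and $\operatorname{dist}(0,F(x))$ is locally bounded.

**Adjoint Conditions.** Let $H(x,p):=\sup\{\langle p,v\rangle:v\in F(x)\}$. Along a trajectory $\bar x$, the Euler-Lagrange inclusion and the maximum condition read
$$\dot p(t)\in\operatorname{co}\{u:(u,p(t))\in N_{\operatorname{gph}F}(\bar x(t),\dot{\bar x}(t))\}, \tag{1.1}$$
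$$\langle p(t),\dot{\bar x}(t)\rangle=H(\bar x(t),p(t)). \tag{1.2}$$
Under Definition 1.1(b), condition (1.2) holds whenever the right side of (1.1) is nonempty. Indeed, the second component of a proximal normal to $\operatorname{gph}F$ at $(x,v)$ is normal to the convex set $F(x)$ at $v$. Inner semicontinuity preserves this property in the limit.

**The Bounded Case.** Call a multifunction $\Gamma(s,z)$ *standard along* one of its trajectories $\bar z$ on $[0,L]$ if, in some tube about $\bar z$, it is bounded, has nonempty compact convex values, is measurable in $s$, and is Lipschitz in $z$ with an integrable rank $\kappa(s)$. Every vector $u$ in the set
$$E(s,\pi):=\operatorname{co}\{u:(u,\pi)\in N_{\operatorname{gph}\Gamma(s,\cdot)}(\bar z(s),\bar z'(s))\}$$
then satisfies $|u|\le\kappa(s)|\pi|$.

**1.2. THEOREM.** *Let $\Gamma$ be standard along $\bar z$.*

*(a) Suppose $\bar z$ solves a problem of the form $(P)$ with dynamics $\Gamma$ and data $\ell,S,X$ as in (H1), and that $\overline N_X(\bar z(s))$ is pointed for all $s$. Then there are $\lambda\in\{0,1\}$ and a function $\pi$ of bounded variation, not both zero, such that*
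$$\pi'(s)\in E(s,\pi(s))+\overline N_X(\bar z(s))\ \text{ a.e.},\qquad(\pi(0),-\pi(L))\in(\lambda\partial\ell+N_S)(\bar z(0),\bar z(L)),$$
*and the singular part of $d\pi$ is $\overline N_X(\bar z(s))$-valued.*

*(b) Let $\Phi$ be a linear map. Suppose that for some $\gamma>0$ the point $\Phi(\bar z(0),\bar z(L))$ is not interior to the set of values $\Phi(z(0),z(L))$, where $z$ ranges over the trajectories within $\gamma$ of $\bar z$ in $W^{1,1}$. Then there are a unit vector $\zeta$ and an arc $\pi$ with $\pi'(s)\in E(s,\pi(s))$ a.e. and $(\pi(0),-\pi(L))=\Phi^*\zeta$.*

Part (a) is a special case of [13, Thm. 4.3]. Part (b) is Clarke's theorem on boundary trajectories [4, Chap. 2], applied after adjoining a constant state that records $z(0)$.

We also use a standard existence theorem [6, §5]. Suppose the right side of an inclusion is bounded, has nonempty compact convex values, is measurable in $s$, and has closed graph in the state. Then there is a solution through each point, and it continues in either direction until it reaches the edge of the domain.

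## 2. Localization in Arc Length.

In Sections 2–4, $F$ is projectively $\omega$-sub-Lipschitzian and $\bar x$ is a trajectory on $[a,b]$.

A *path* is a Lipschitzian curve $z(s)=(t(s),\xi(s))$ with $z'\in K(\xi)$ and $t'>0$ almost everywhere. The function $t$ then has an absolutely continuous inverse, and $\xi\circ t^{-1}$ is a trajectory of $F$. This trajectory is Lipschitzian if $t'$ is bounded away from zero.

Parametrizing the graph of $\bar x$ by arc length gives a path $\bar z=(\bar t,\bar\xi)$ on an interval $[0,L]$. Its velocity $\bar w:=\bar z'$ satisfies
$$|\bar w(s)|=1,\qquad \bar w_0(s)=\big(1+|\dot{\bar x}(\bar t(s))|^2\big)^{-1/2}.$$

**2.1. LEMMA.** *Let $z_j=(t_j,\xi_j)$ be paths on $[0,L]$ converging to $\bar z$ in $W^{1,1}$, with $t_j(0)=a$ and $t_j(L)\ge b$. Then the corresponding trajectories $x_j$ converge to $\bar x$ in $W^{1,1}[a,b]$.*

*Proof.* We have $x_j(a)\to\bar x(a)$. For any bounded continuous function $f\colon\mathbb R\to\mathbb R^n$,
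$$\int_a^b|\dot x_j-f|\,dt\le\int_0^L|\xi_j'-f(t_j)t_j'|\,ds\ \longrightarrow\ \int_0^L|\bar\xi'-f(\bar t)\bar t'|\,ds=\int_a^b|\dot{\bar x}-f|\,dt .$$
Hence $\limsup\|\dot x_j-\dot{\bar x}\|_1\le2\|\dot{\bar x}-f\|_1$, and the right side can be made arbitrarily small. □

Fix a compact neighbourhood $Q\subseteq\Omega$ of $\bar x([a,b])$, and define
$$m(\delta):=\inf_{\rho\ge1}\Big\{\frac1\rho+\delta k(\rho)\Big\},\qquad\delta\ge0 .$$
This function is concave, continuous and nondecreasing, and it vanishes only at $0$.

**2.2. LEMMA.** *There is a constant $C$ with the following property. Given $x,y\in Q$, $\varepsilon\ge0$, and $w\in K(y)$ with $w_0>0$ and $|w|\le2$, there exists $w'\in K(x)$ such that $w_0'\ge w_0+\varepsilon$ and*
$$|w'-w|\le C\Big(\varepsilon+\min\big\{k(2/w_0)|x-y|,\ m(|x-y|)\big\}\Big).$$

*Proof.* Choose $M\ge1$ and, for each $x\in Q$, a vector $e(x)\in K(x)$ with $e_0(x)=1$ and $|e(x)|\le M$. Write $\delta=|x-y|$.

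Let $\hat w\in K(y)$ have $\hat w_0>0$, and put $r=|\hat w|/\hat w_0\ge1$. Definition 1.1(b) gives $w''\in K(x)$ with
$$|w''-\hat w|\le d:=\hat w_0\,c\,\omega(r)\delta=c|\hat w|k(r)\delta .$$
Since $K(x)$ is a convex cone, it contains $w':=w''+(d+\varepsilon)e(x)$, and
$$w'_0\ge\hat w_0+\varepsilon,\qquad|w'-\hat w|\le2Mc|\hat w|k(r)\delta+M\varepsilon . \tag{2.1}$$
The choice $\hat w=w$ proves the estimate involving $k(2/w_0)$.

For the other estimate, let $\rho\ge2M$ and take $\hat w=w+(4/\rho)e(y)$. Then $|\hat w|\le4$ and $r\le\rho$, so (2.1) yields
$$|w'-w|\le4M/\rho+8Mc\,k(\rho)\delta+M\varepsilon .$$
If $1\le\rho<2M$, the vector $w'=(w_0+\varepsilon)e(x)$ satisfies $|w'-w|\le8M^2/\rho+M\varepsilon$.

Thus, for a suitable $C$ and every $\rho\ge1$, the distance from $w$ to the closed set $\{w'\in K(x):w_0'\ge w_0+\varepsilon\}$ is at most $C(\varepsilon+1/\rho+\delta k(\rho))$. Take the infimum over $\rho$. □

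**The Regular Set.** Let $U$ be the relatively open set of times in $[a,b]$ near which
$$t\mapsto\omega\Big(4\sqrt{1+|\dot{\bar x}(t)|^2}\Big)$$
is integrable. It contains every time near which $\bar x$ is Lipschitzian. If $\omega(\rho)=O(\rho)$, then $U=[a,b]$ for every trajectory.

We localize $K$ by means of the sets
$$\Gamma(s,x,\varepsilon):=\big\{w\in K(x):\ w_0\ge\tfrac12\bar w_0(s)+|\varepsilon|,\ \ |w-\bar w(s)|\le1\big\}. \tag{2.2}$$
The lower bound on $w_0$ keeps the clock running. The parameter $\varepsilon$ will be needed only in Section 4.

**2.3. PROPOSITION.** *There exists $\eta>0$ such that, for $|x-\bar\xi(s)|\le\eta$ and $|\varepsilon|\le\eta$, the sets (2.2) are nonempty, compact and convex, and are Lipschitz in $(x,\varepsilon)$ with rank*
$$\kappa(s)=4C\big(1+k(4/\bar w_0(s))\big).$$
*This rank is locally integrable on $\bar t^{-1}(U)$. Moreover, for almost every $s$, with $t=\bar t(s)$, a vector $(u,u_\varepsilon,q,p)$ is a limiting normal to $\operatorname{gph}\Gamma(s,\cdot,\cdot)$ at $(\bar\xi(s),0,\bar w(s))$ if and only if*
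$$u_\varepsilon=0,\qquad q=-\langle p,\dot{\bar x}(t)\rangle,\qquad(u/\bar w_0(s),\,p)\in N_{\operatorname{gph}F}(\bar x(t),\dot{\bar x}(t)). \tag{2.3}$$

*Proof.* Compactness and convexity are clear. Take $\eta$ so small that $\bar\xi(s)+\eta\mathbb B\subseteq Q$ for all $s$ and $C(\eta+m(\eta))\le\frac12$. Lemma 2.2, applied to $\bar w(s)$, gives a point $w^\circ\in\Gamma(s,x,\varepsilon)$ with $|w^\circ-\bar w(s)|\le\frac12$.

Now let $w\in\Gamma(s,y,\varepsilon')$. The same lemma gives $w'\in K(x)$ with $w'_0\ge\frac12\bar w_0(s)+|\varepsilon|$ and
$$|w'-w|\le d:=C\big(|\varepsilon-\varepsilon'|+k(4/\bar w_0(s))|x-y|\big).$$
As in [13, Lemma 2.1], form the convex combination $(w'+2dw^\circ)/(1+2d)$. It lies within $1$ of $\bar w(s)$, so it belongs to $\Gamma(s,x,\varepsilon)$. It also lies within $4d$ of $w$. This proves the Lipschitz estimate. The assertion of integrability follows from the identity
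$$4k(4/\bar w_0)\,ds=\omega\Big(4\sqrt{1+|\dot{\bar x}|^2}\Big)dt .$$

Since $\bar w_0(s)>0$, both inequalities in (2.2) are inactive near $(\bar\xi(s),0,\bar w(s))$. There the graph is the image of $\{(x,\varepsilon,\tau,v):v\in F(x)\}$ under the local diffeomorphism $(x,\varepsilon,\tau,v)\mapsto(x,\varepsilon,\tau,\tau v)$. The transposed Jacobian sends $(u,u_\varepsilon,q,p)$ to $(u,u_\varepsilon,q+\langle p,v\rangle,\tau p)$, and (2.3) follows. □

We record two consequences. First, regard $\Gamma$ as a multifunction of the state $z=(t,x)$ that does not depend on $t$. If $(q,\pi)$ satisfies the Euler-Lagrange inclusion for $\Gamma$ along $\bar z$, then $q'=0$. The function $p=\pi\circ\bar t^{-1}$ then satisfies (1.1), and $\langle p,\dot{\bar x}\rangle=-q$ almost everywhere.

Second, the function $\hat\kappa:=(\kappa/\bar w_0)\circ\bar t^{-1}$ is locally integrable on $U$, and for almost every $t$,
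$$|u|\le\hat\kappa(t)\big(|p|+|\langle p,\dot{\bar x}(t)\rangle|\big)\qquad\forall(u,p)\in N_{\operatorname{gph}F}(\bar x(t),\dot{\bar x}(t)). \tag{2.4}$$

## 3. Linear Growth.

The next theorem applies to every absolutely continuous solution when $F$ is projectively $\rho$-sub-Lipschitzian.

**3.1. THEOREM (GENERAL NECESSARY CONDITIONS).** *Assume (H1)–(H2), and let $F$ be projectively $\omega$-sub-Lipschitzian. Suppose that $\bar x$ solves $(P)$ and that $\overline N_X(\bar x(t))$ is pointed for all $t$. Suppose also that $U=[a,b]$, as is automatic when $\omega(\rho)=O(\rho)$. Then there are $\lambda\in\{0,1\}$ and $p\in BV([a,b];\mathbb R^n)$, not both zero, and a constant $h$, such that for almost all $t$:*

*(a) $(-\dot p(t),\dot{\bar x}(t))\in\overline\partial H(\bar x(t),p(t))-\overline N_X(\bar x(t))\times\{0\}$;*

*(b) $\dot p(t)\in\operatorname{co}\{u:(u,p(t))\in N_{\operatorname{gph}F}(\bar x(t),\dot{\bar x}(t))\}+\overline N_X(\bar x(t))$;*

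*(c) $\langle p(t),\dot{\bar x}(t)\rangle=H(\bar x(t),p(t))=h$.*

*In addition:*

*(d) $(p(a),-p(b))\in\lambda\partial\ell(\bar x(a),\bar x(b))+N_S(\bar x(a),\bar x(b))$;*

*(e) the singular part of $dp$ is $\overline N_X(\bar x(t))$-valued.*

*Proof.* Consider the problem of minimizing $\ell(\xi(0),\xi(L))$ over curves $z=(t,\xi)$ satisfying
$$z'\in\Gamma(s,\xi,0),\qquad t(0)=a,\quad t(L)=b,\qquad(\xi(0),\xi(L))\in S,\qquad z(s)\in\mathbb R\times X .$$
Each admissible curve is a path, because $t'\ge\bar w_0/2>0$. It therefore defines an admissible arc for $(P)$ with the same cost. This arc is uniformly close to $\bar x$ when $z$ is uniformly close to $\bar z$. Hence $\bar z$ solves the new problem, whose dynamics are standard by Proposition 2.3.

Theorem 1.2(a) supplies $\lambda$ and $(q,\pi)$. The normal cone to $\mathbb R\times X$ has zero first component, so $q$ is constant. Put $h=-q$ and $p=\pi\circ\bar t^{-1}$. Both $\bar t$ and its inverse are absolutely continuous, so this substitution respects the Lebesgue decomposition of $d\pi$. Conclusions (b)–(e) now follow from (2.3) and the remark after (1.2). If $p\equiv0$, then $h=0$ by (c), and so $\lambda=1$.

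To obtain (a), fix a time at which (b) and (c) hold. The truncation $\widetilde F(x)=F(x)\cap(\dot{\bar x}(t)+\mathbb B)$ is Lipschitzian near $\bar x(t)$ by [13, Prop. 2.2]. Its graph agrees with that of $F$ near $(\bar x(t),\dot{\bar x}(t))$. For a Lipschitzian multifunction with compact convex values, Rockafellar [16] shows that $(u,p)\in N_{\operatorname{gph}\widetilde F}(x,v)$ implies $(-u,v)\in\overline\partial\widetilde H(x,p)$, where $\widetilde H$ is the Hamiltonian of $\widetilde F$. Finally, [13, (3.4)] gives $\overline\partial\widetilde H(\bar x(t),p(t))\subseteq\overline\partial H(\bar x(t),p(t))$, since $F$ is continuous and (c) holds. Thus (b) implies (a). □

**Mixed Constraints.** The projective hypothesis follows from a familiar constraint qualification.

**3.2. COROLLARY.** *Assume (H1) with $X=\mathbb R^n$. Let $F(x)=\{v:A(x)v+g(x)\in D\}$, where $A$ and $g$ are $C^1$ and $D$ is closed and convex. Assume Robinson's condition*
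$$0\in\operatorname{int}\big(A(x)\mathbb R^n+g(x)-D\big)\qquad\forall x\in\Omega .$$
*Then $F$ is projectively $\rho$-sub-Lipschitzian. For any solution $\bar x$ of $(P)$, the conclusions of Theorem 3.1 hold with an absolutely continuous $p$. Moreover, there is an essentially bounded measurable $\mu$ such that, almost everywhere,*
$$\mu\in N_D\big(A(\bar x)\dot{\bar x}+g(\bar x)\big),\qquad p=A(\bar x)^*\mu,\qquad\dot p=\nabla_x\langle\mu,A(x)\dot{\bar x}+g(x)\rangle\big|_{x=\bar x}.$$

*Proof.* Let $Q\subseteq\Omega$ be compact. There are $\eta,M>0$ such that, for all $x\in Q$, every vector in $\eta\mathbb B$ has the form
$$A(x)v^\circ+g(x)-d^\circ,\qquad|v^\circ|\le M,\quad d^\circ\in D. \tag{3.1}$$
To see this near a given point $x$, represent the vertices of a simplex surrounding the origin and use continuity. Then cover $Q$ by finitely many such neighbourhoods.

Let $x,y\in Q$ and $v\in F(y)\cap\rho\mathbb B$. Then $A(x)v+g(x)=d+e$, with $d\in D$ and $|e|\le c\rho|x-y|$. If $e=0$, then $v\in F(x)$. Otherwise put $\sigma=|e|/\eta$ and represent $-e/\sigma$ as in (3.1). We obtain
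$$A(x)(v+\sigma v^\circ)+(1+\sigma)g(x)=d+\sigma d^\circ\in(1+\sigma)D .$$
So $(1,v)+\sigma(1,v^\circ)\in K(x)$, which verifies Definition 1.1(b).

Next let $\mu\in N_D(A(x)v+g(x))$ be nonzero, and put $p=A(x)^*\mu$. Represent $-\eta\mu/|\mu|$ as in (3.1) and test $\mu$ against $d^\circ$. This gives
$$\eta|\mu|\le\langle p,v\rangle+M|p| . \tag{3.2}$$
In particular $A(x)^*\mu\ne0$, so the chain rule [17, Thm. 6.14] applies to $\operatorname{gph}F$. It represents each limiting normal by a multiplier $\mu$ in the stated way. For fixed $p$ these multipliers form a convex set, so the convex hull in (b) adds nothing. Select $\mu(t)$ measurably. By (3.2) and (c), $\eta|\mu(t)|\le h+M\|p\|_\infty$. □

**3.3. Remark.** Let $n=1$ and $F(x)=\{v:xv\le1\}$, and maximize $x(1)$ subject to $x(0)=0$. The ordinary modulus of $F$ grows like $\rho^2$. The arc $\bar x(t)=\sqrt{2t}$ is optimal, and the pseudo-Lipschitz rank of $F$ along it is $1/(2t)$. This rank is not integrable, so the theorems of [13], [10], [18], [4] do not apply to $F$. Corollary 3.2 does apply, with $\lambda=1$ and $p(t)=\sqrt t$. The adjoint arc vanishes at one instant without vanishing identically, which an integrable rank would forbid.

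## 4. Osgood Growth.

In this section we assume (O). If $\omega(\rho)\le1/\delta$, then $m(\delta)\le2/\rho$. Hence $2/m(\delta)$ is at least the measure of the set $\{\rho\ge1:\omega(\rho)\le1/\delta\}$. Fubini's theorem gives, for every $\delta_0>0$,
$$\int_0^{\delta_0}\frac{2\,d\delta}{m(\delta)}\ge\int_1^\infty\min\Big\{\delta_0,\frac1{\omega(\rho)}\Big\}d\rho=\infty .$$
Osgood's lemma therefore applies to $m$. That is, nonnegative continuous functions $\delta_j$ on subintervals $[0,s_j]$ of $[0,L]$ tend uniformly to zero whenever
$$\delta_j(s)\le\varepsilon_j+C\int_0^sm(\delta_j),\qquad\varepsilon_j\to0 . \tag{4.1}$$

**4.1. LEMMA.** *Let $J$ be a compact subinterval of $[0,L]$, let $s_*$ be one of its endpoints, and let $\zeta_j\to\bar z(s_*)$. For all large $j$ there are paths $z_j$ on $J$ such that*
$$z_j(s_*)=\zeta_j,\qquad t_j'\ge\bar w_0+1/j,\qquad\|z_j'-\bar w\|_\infty\to0 .$$

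*Proof.* In a fixed tube about $\bar z$, solve the inclusion
$$z'\in\Big\{w\in K(\xi):\ w_0\ge\bar w_0(s)+1/j,\ \ |w-\bar w(s)|\le C\big(1/j+m(|z-\bar z(s)|)\big)\Big\}$$
with $z(s_*)=\zeta_j$. The right side is nonempty by Lemma 2.2, and it meets the other requirements of the existence theorem in Section 1. The distance $|z_j-\bar z|$ satisfies (4.1), with $s$ measured from $s_*$. So for large $j$ the solution exists on all of $J$, and $z_j\to\bar z$ uniformly. The inclusion itself then gives $\|z_j'-\bar w\|_\infty\to0$. □

Call $\bar x$ *Lipschitz controllable* if the following holds. For every sequence $(\alpha_j,\beta_j)\to(\bar x(a),\bar x(b))$, there are Lipschitzian trajectories $x_j$, defined for large $j$, such that
$$x_j(a)=\alpha_j,\qquad x_j(b)=\beta_j,\qquad x_j\to\bar x\ \text{ in }W^{1,1}.$$
The next two lemmas give sufficient conditions for this property.

**The Maximum Condition.**

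**4.2. LEMMA.** *If $\dot{\bar x}(t)\in\operatorname{int}F(\bar x(t))$ on a set of positive measure, then $\bar x$ is Lipschitz controllable.*

*Proof.* By convexity and inner semicontinuity, $v\in\operatorname{int}F(x)$ implies $(x,v)\in\operatorname{int}\operatorname{gph}F$. So there are $\gamma>0$ and a set $E\subseteq[0,L]$ of positive measure such that
$$\bar w(s)+2\gamma\mathbb B\subseteq K(x)\qquad\text{whenever }s\in E,\ |x-\bar\xi(s)|\le\gamma . \tag{4.2}$$
In particular $\bar w_0\ge2\gamma$ on $E$. Choose $s_0$ so that $E$ meets both $[0,s_0]$ and $[s_0,L]$ in sets of positive measure. Let $y_j$ be paths on $[0,L]$ given by Lemma 4.1 with $y_j(0)=\bar z(0)$.

We steer from $(a,\alpha_j)$ onto $y_j$ before the parameter reaches $s_0$. Write $z=(t,\xi)=y_j+d$, and solve the following inclusion with $z(0)=(a,\alpha_j)$:

- For $s\in E$, require $d'=-\gamma d/|d|$ if $d\neq0$, and $d'\in\gamma\mathbb B$ if $d=0$.
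- For $s\notin E$, require $z'\in K(\xi)$, $\ t'\ge(y_j')_0$, and $|d'|\le Cm(|d|)$.

By Lemma 2.2, the existence theorem applies in a fixed tube when $j$ is large. Stop at the first zero $s_j$ of $d$, or at $s_j=s_0$ if no zero occurs earlier. Until then,
$$|d|'\le Cm(|d|)-\gamma\mathbf 1_E .$$
By (4.1) the solution stays in the tube, and $\delta_j:=\max_{[0,s_j]}|d|\to0$. Integration now gives
$$\gamma\operatorname{meas}(E\cap[0,s_j])\le|d(0)|+CL\,m(\delta_j)\to0 .$$
Hence $s_j<s_0$ for large $j$, so $d(s_j)=0$. Put $d=0$ on $[s_j,s_0]$. The same estimate shows that $\|d'\|_1\to0$.

For large $j$ we have $|z'-\bar w|\le3\gamma/2$ on $E$. So (4.2) gives $z'\in K(\xi)$ and $t'\ge\gamma/2$ there. Off $E$ we have $t'\ge1/j$. Thus $z$ is a path from $(a,\alpha_j)$ to $y_j(s_0)$ with $t'$ bounded away from zero.

Since $y_j(L)\to\bar z(L)$, the same construction run backward from $(b,\beta_j)$ also reaches $y_j(s_0)$. Join the two paths and apply Lemma 2.1. □

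**The Euler-Lagrange Inclusion.** An *adjoint pair* on an interval $I\subseteq U$ consists of a constant $h$ and a locally absolutely continuous function $p$ such that (1.1) and $\langle p,\dot{\bar x}\rangle=h$ hold almost everywhere on $I$.

By (2.4), such a pair obeys $|\dot p|\le\hat\kappa(|p|+|h|)$. If the pair is nonzero, Gronwall's lemma shows that $(h,p(t))$ never vanishes. Since $h=\langle p,\dot{\bar x}\rangle$, it follows that $p(t)\ne0$ almost everywhere.

**4.3. LEMMA.** *Let $I_1,\dots,I_r$ be disjoint nondegenerate compact intervals in $U$. Suppose that whenever $(h,p_1),\dots,(h,p_r)$ are adjoint pairs on these intervals with a common value of $h$, all of them are zero. Then $\bar x$ is Lipschitz controllable.*

*Proof.* Let $J_i=\bar t^{-1}(I_i)$. Consider the inclusions $z_i'\in\Gamma(s,\xi_i,\varepsilon)$ on the intervals $J_i$, with a common constant $\varepsilon$. After each $J_i$ is rescaled affinely onto $[0,1]$, they form a single inclusion with state $(z_1,\dots,z_r,\varepsilon)$. By Proposition 2.3, it is standard along the trajectory formed by the pieces of $\bar z$ and $\varepsilon=0$. Define the surjective linear map
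$$\Phi:=\Big(\big(\xi_i(0),\xi_i(1)\big)_{i=1}^r,\ \ \sum_{i=1}^r\big(t_i(1)-t_i(0)\big),\ \ \varepsilon(0)\Big).$$

Suppose Theorem 1.2(b) produced an adjoint arc. Its $\varepsilon$-component would be constant by (2.3) and would vanish at $1$. Its components $q_i$ would be constant and, by the form of $\Phi$, equal to one another. The arc would be nonzero, since $\Phi^*$ is injective. By (2.3) we would obtain adjoint pairs with a common $h$, not all zero, contrary to hypothesis.

Consequently every sequence converging to the nominal value of $\Phi$ is eventually attained, by trajectories converging to the nominal one in $W^{1,1}$.

Let $(\alpha_j,\beta_j)\to(\bar x(a),\bar x(b))$. Apply Lemma 4.1 on each of the closed, possibly degenerate, intervals that lie before, between and after the $J_i$. Start the first path at $(a,\alpha_j)$, end the last at $(b,\beta_j)$, and start the others on $\bar z$. Then choose paths on the $J_i$ with three properties: $\varepsilon=1/j$; their spatial endpoints match those of the adjacent pieces; and their total duration brings the duration of all the pieces to exactly $b-a$. These requirements prescribe values of $\Phi$ that converge to the nominal one, so they can be met for large $j$.

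Because $F$ is autonomous, the pieces can be translated in time to form a single path from $(a,\alpha_j)$ to $(b,\beta_j)$. It has $t'\ge1/j$ and converges to $\bar z$ in $W^{1,1}$. Lemma 2.1 completes the proof. □

**The Main Result.** We say that $\bar x$ is an *extremal in the small* if there is a measurable function $p\colon[a,b]\to\mathbb R^n$ with the following properties.

(i) For almost every $t\in[a,b]$, $p(t)\neq0$ and the maximum condition (1.2) holds.

(ii) On $U$, the function $p$ is locally absolutely continuous and satisfies (1.1) almost everywhere.

(iii) On each component of $U$, $H(\bar x(t),p(t))$ equals a constant almost everywhere. These constants are either all nonnegative or all nonpositive.

Condition (iii) links the components of $U$ across the singular set.

**4.4. THEOREM.** *Assume (H2), and let $F$ be projectively $\omega$-sub-Lipschitzian, where $\omega$ satisfies (O). Then every trajectory is Lipschitz controllable or is an extremal in the small.*

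*In particular, assume also (H1) with $X=\mathbb R^n$. If $\bar x$ solves $(P)$ and $(\bar x(a),\bar x(b))$ is not a local minimizer of $\ell$ on $S$, then $\bar x$ is an extremal in the small.*

*Proof.* Suppose $\bar x$ is not Lipschitz controllable. By Lemma 4.2, $\dot{\bar x}(t)$ lies on the boundary of $F(\bar x(t))$ almost everywhere. Off $U$, let $p(t)$ be a measurable selection of unit normals to $F(\bar x(t))$ at $\dot{\bar x}(t)$.

Let $I$ be a component of $U$. Exhaust it by an increasing sequence of compact intervals containing a point $t_*$. Lemma 4.3 with $r=1$ gives a nonzero adjoint pair on each of them, which we normalize by $|h|+|p(t_*)|=1$. By (2.4) and Gronwall's lemma, a subsequence converges locally uniformly on $I$, and the derivatives converge weakly in $L^1$ on compact subintervals. For almost every $t$, the right side of (1.1) is convex and, as a function of $p$, is locally bounded with closed graph. Mazur's lemma therefore shows that the limit is a nonzero adjoint pair on $I$.

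It remains to arrange the signs in (iii). If this were impossible, one component would carry only nonzero pairs with $h>0$, and another only nonzero pairs with $h<0$. By the compactness argument just given, the same would be true of suitable compact subintervals $I_1$ and $I_2$ of these components. Adjoint pairs on $I_1$ and $I_2$ with a common $h$ would then both be zero. Lemma 4.3 with $r=2$ would make $\bar x$ Lipschitz controllable, a contradiction.

For the last assertion, choose points $(\alpha_j,\beta_j)\in S$ converging to $(\bar x(a),\bar x(b))$ at which $\ell$ is smaller. Optimality of $\bar x$ then rules out Lipschitz controllability. □

**4.5. Remark.** In the excluded case, where the endpoints minimize $\ell$ locally on $S$, the choice $\lambda=1$, $p\equiv0$ satisfies all the conclusions of Theorem 3.1. Theorem 4.4 asserts no transversality condition. Example 5.1 shows that $p$ may have to be unbounded near an endpoint.

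## 5. Epilogue.

Both thresholds are already exact in the plane, for the stronger property in Definition 1.1(a). Our two examples have the form
$$F(x)=\big\{v\in\mathbb R^2:\ v_1\ge0,\ \ v_2\ge1+\varphi(v_1)\,(x_2-\theta(x_1))^+\big\}. \tag{5.1}$$
Here $\theta$ is $C^1$, and $\varphi$ is continuous and convex on $[0,\infty)$ with $0\le\varphi(v)\le\omega(\max\{v,1\})$. The values of $F$ are nonempty, closed and convex. Adjusting $v_2$ alone shows that $F$ is $\omega$-sub-Lipschitzian.

**The First Threshold.**

**5.1. EXAMPLE.** *Let $\omega$ be a growth function with $\omega(\rho)/\rho$ unbounded. There is a problem $(P)$ in the plane, with $F$ $\omega$-sub-Lipschitzian, a $C^1$ cost, a free right endpoint and no state constraint, having a global solution for which no pair $(\lambda,p)\neq0$ satisfies (b), (d) and (e) of Theorem 3.1.*

*Proof.* Put
$$f(v)=\frac1{1+v}\int_0^v\min\{k(\max\{r,1\}),\log(e+r)\}\,dr,\qquad\varphi(v)=\int_0^vf .$$
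The function $f$ is continuous and increases strictly from $0$ to $\infty$. So $\varphi$ is $C^1$, strictly convex and superlinear. It satisfies the bound required in (5.1), and also $\varphi(v)\le v\log(e+v)$.

For $\delta>0$ let
$$\chi(\delta):=\min_{v>0}\frac{1+\delta\varphi(v)}{v},\qquad\chi(0):=0 .$$
The minimum is attained at the unique solution $V(\delta)$ of $v\varphi'(v)-\varphi(v)=1/\delta$. The function $V$ is continuous and decreases from $\infty$ to $0$. The function $\chi$ is concave and increasing, and the choice $v=1/\delta$ gives
$$\chi(\delta)\le\delta\big(1+\log(e+1/\delta)\big). \tag{5.2}$$

For $r>0$ define $d(r)$ by $\varphi(V(d(r)))/V(d(r))=1/r$. Then $d$ is continuous and increasing, with $d(0+)=0$. Let $\Delta(r)=\int_0^rd$ for $r\ge0$, and $\Delta(r)=0$ for $r<0$. This function is $C^1$, and $0<\Delta\le d$ on $(0,1]$. Therefore
$$\frac{\varphi(V(\Delta(r)))}{V(\Delta(r))}\ge\frac1r\qquad\forall r\in(0,1]. \tag{5.3}$$
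Set $Y(r)=\int_0^r\chi(\Delta)$ and $\theta=Y-\Delta$, and define $F$ by (5.1).

Let $\bar x_1\colon[0,b]\to[0,1]$ be the inverse of $r\mapsto\int_0^r1/V(\Delta)$, and let $\bar x_2=Y(\bar x_1)$. Then $\bar x_2-\theta(\bar x_1)=\Delta(\bar x_1)$, and for $t>0$,
$$\dot{\bar x}_1=V(\Delta(\bar x_1)),\qquad\dot{\bar x}_2=1+\varphi(\dot{\bar x}_1)\Delta(\bar x_1).$$
So $\bar x$ is a trajectory. We claim that it minimizes $x_2(b)-Y(x_1(b))$ subject to $x(0)=0$.

For any trajectory from the origin, put $\delta=(x_2-\theta(x_1))^+$ and $D=(Y(x_1)-x_2)^+$. Then $\dot x_2\ge\chi(\delta)\dot x_1$ and $\Delta(x_1)\le\delta+D$. Since $\chi$ is subadditive,
$$\frac d{dt}\big(Y(x_1)-x_2\big)\le\big(\chi(\Delta(x_1))-\chi(\delta)\big)\dot x_1\le\chi(D)\,\dot x_1 .$$
By (5.2) and Osgood's lemma, $D\equiv0$. Thus the cost is nonnegative, and it is zero for $\bar x$.

For $t>0$, the graph of $F$ is described near $(\bar x(t),\dot{\bar x}(t))$ by the single $C^1$ inequality
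$$1+\varphi(v_1)(x_2-\theta(x_1))-v_2\le0 .$$
Each normal $(u,p)$ is a nonnegative multiple of the gradient of the left side. Hence $u_2=-\varphi(\dot{\bar x}_1)p_2$, and $p=0$ whenever $p_2=0$. Conditions (b) and (e) now force $p$ to be absolutely continuous, with
$$p_2(t)=p_2(b)\exp\int_t^b\varphi(\dot{\bar x}_1)\,dt' .$$
By (5.3), $\int_0^b\varphi(\dot{\bar x}_1)\,dt\ge\int_0^1dr/r=\infty$. As $p$ is bounded, it follows that $p_2\equiv0$, and so $p\equiv0$. The cost has nonzero gradient, so (d) gives $\lambda=0$. □

**The Second Threshold.**

**5.2. EXAMPLE.** *Let $\omega$ be a growth function for which (O) fails. There is a problem $(P)$ in the plane on $[0,1]$, with an $\omega$-sub-Lipschitzian multifunction, a free right endpoint, no state constraint, and a $C^1$ terminal cost whose gradient never vanishes, having a global solution that is $C^1$ on $[0,1)$ and whose velocity is interior to the velocity set at every $t<1$.*

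*Proof.* Take $\varphi(v)=\int_0^vk(\max\{r,1\})\,dr$. Since $\varphi(v)\ge\omega(v/2)$ for $v\ge2$, the integral $\int^\infty dv/\varphi(v)$ converges.

Let $g(\delta)=\varphi^{-1}(1/\delta)$. This function is continuous and decreasing, with $g(0+)=\infty$ and
$$\int_0^1g=\int_0^\infty\min\{1,1/\varphi(v)\}\,dv<\infty .$$
Because $\varphi(v)/v$ is nondecreasing, considering the cases $v\le g(\delta)$ and $v>g(\delta)$ gives
$$v\le g(\delta)\big(1+\delta\varphi(v)\big)\qquad\forall v\ge0,\ \delta>0 . \tag{5.4}$$
For large $\delta$ we have $g(\delta)=1/(k(1)\delta)$. So $G(r)=\int_0^rg$ maps $[0,\infty)$ onto itself. Let $\Theta$ be its inverse, extended by zero to the negative axis. Then $\Theta$ is $C^1$. Define $F$ by (5.1) with $\theta(r)=\Theta(r/4)$.

The arc $y(t)=(4G(2t),2t)$, $0\le t\le1$, lies on the curve $x_2=\theta(x_1)$. There $F(x)=[0,\infty)\times[1,\infty)$. Its velocity $(8g(2t),2)$ is therefore interior to $F(y(t))$ for every $t>0$.

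We claim that no trajectory of $F$ can leave the set
$$W:=\{x:\ x_2>0,\ x_1\le3G(x_2/2)\}=\{x:\ x_2>0,\ x_2\ge2\Theta(x_1/3)\}.$$
Consider the larger open set where $x_2>0$ and $x_1<4G(x_2/2)$. In it we have $x_2-\theta(x_1)\ge x_2/2$, so (5.4) gives $\dot x_1\le g(x_2/2)\dot x_2$. Thus $x_1-3G(x_2/2)$ is nonincreasing there, while $x_2$ increases. This proves the claim. Note that $y(1)\notin W$.

Now reverse time. The problem is to
$$\text{minimize }\ 2\Theta(x_1(1)/3)-x_2(1)\quad\text{subject to}\quad\dot x\in-F(x),\quad x(0)=y(1).$$
An admissible arc cannot end in $W$, since its reversal would be a trajectory of $F$ leaving $W$. As $\Theta\ge0$, its cost is therefore nonnegative. The arc $\bar x(t)=y(1-t)$ ends at the origin and has cost zero. So it is optimal, and it has the stated properties. □

In this example the maximum condition forces $p(t)=0$ for every $t<1$. No nonzero adjoint function exists on any subinterval, although $U\supseteq[0,1)$.

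The same construction shows that Lemma 4.1 needs (O). Every Lipschitzian trajectory of $F$ from the origin enters $W$ at once, because $x_2(t)\ge t$ and $G(r)/r\to\infty$ as $r\downarrow0$. Such trajectories therefore cannot approximate $y$.

Combining Theorems 3.1 and 4.4 with the two examples gives the answer to our question.

**5.3. THEOREM.** *Let $\omega$ be a growth function. Consider all problems $(P)$, in all dimensions, that satisfy (H1)–(H2) with $X=\mathbb R^n$ and have $F$ $\omega$-sub-Lipschitzian.*

*(a) Every solution of every such problem satisfies the conclusions of Theorem 3.1 if and only if $\omega(\rho)=O(\rho)$.*

*(b) Every solution of every such problem, other than those whose endpoints minimize $\ell$ locally on $S$, is an extremal in the small if and only if $\int_1^\infty d\rho/\omega(\rho)=\infty$.*

*Both statements remain true for the larger class of projectively $\omega$-sub-Lipschitzian multifunctions.*

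**Dependence on Time.** If $F(t,x)$ satisfies Definition 1.1 jointly in $(t,x)$, our results apply after $t$ is adjoined as a state. With the merely measurable time dependence allowed in [13], however, even the maximum condition can fail at every superlinear rate.

To see this, let $k$ be unbounded and choose $\rho_i\ge1$ with $k(\rho_i)\ge2^i$ for $i\ge1$. Let $r(t)=\rho_i$ on consecutive intervals of length $2^{-i}/\rho_i$ accumulating at $t=1$, and let $r(t)=1$ before them. Then $r$ is integrable on $[0,1]$, whereas $\Lambda(t)=\int_0^t\omega(r)$ tends to $\infty$ as $t\uparrow1$. The multifunction
$$F(t,x)=\{v\in\mathbb R^2:\ v_1\ge r(t),\ \ v_2\ge-\omega(r(t))\,x_2\}$$
satisfies Definition 1.1(a) uniformly in $t$. Every trajectory from the origin has $x_2\ge0$. The arc defined by $\bar x_1(t)=2\int_0^tr$ and $\bar x_2(t)=te^{-\Lambda(t)}$ has $\bar x_2(1)=0$, so it minimizes $x_2(1)$. Yet its velocity is interior to $F(t,\bar x(t))$ almost everywhere. Thus the linear rate chosen in [13] is the best possible in that setting, and the interval between our two thresholds depends on regularity in time.

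## REFERENCES

[1] Alberti, G., and F. Serra Cassano, *Non-occurrence of gap for one-dimensional autonomous functionals,* in Calculus of Variations, Homogenization and Continuum Mechanics, World Scientific, 1994, 1–17.

[2] Ball, J. M., and V. J. Mizel, *One-dimensional variational problems whose minimizers do not satisfy the Euler-Lagrange equation,* Arch. Rational Mech. Anal. 90 (1985), 325–388.

[3] Bettiol, P., and C. Mariconda, *On a new necessary condition in the calculus of variations for Lagrangians that are highly discontinuous in the state and velocity,* Rend. Lincei Mat. Appl. 30 (2019), 649–663.

[4] Clarke, F. H., *Necessary conditions in dynamic optimization,* Mem. Amer. Math. Soc. 173 (2005), no. 816.

[5] Clarke, F. H., and M. R. de Pinho, *Optimal control problems with mixed constraints,* SIAM J. Control Optim. 48 (2010), 4500–4524.

[6] Deimling, K., *Multivalued Differential Equations,* Berlin: de Gruyter, 1992.

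[7] Galbraith, G. N., *Cosmically Lipschitz set-valued mappings,* Set-Valued Anal. 10 (2002), 331–360.

[8] Grant, J. D. E., M. Kunzinger, C. Sämann, and R. Steinbauer, *The future is not always open,* Lett. Math. Phys. 110 (2020), 83–103.

[9] Guerra, M., and A. Sarychev, *Fréchet generalized trajectories and minimizers for variational problems of low coercivity,* arXiv:1402.0477.

[10] Ioffe, A. D., *Euler-Lagrange and Hamiltonian formalisms in dynamic optimization,* Trans. Amer. Math. Soc. 349 (1997), 2871–2900.

[11] Ioffe, A. D., *Existence and relaxation theorems for unbounded differential inclusions,* J. Convex Anal. 13 (2006), 353–362.

[12] Li, A., and J. J. Ye, *Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints,* arXiv:1512.00953.

[13] Loewen, P. D., and R. T. Rockafellar, *Optimal control of unbounded differential inclusions,* SIAM J. Control Optim. 32 (1994), 442–470.

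[14] Mariconda, C., *Non-occurrence of gap for one-dimensional non autonomous functionals,* arXiv:2201.06155.

[15] Motta, M., F. Rampazzo, and R. B. Vinter, *Normality and gap phenomena in optimal unbounded control,* arXiv:1805.03407.

[16] Rockafellar, R. T., *Equivalent subgradient versions of Hamiltonian and Euler-Lagrange equations in variational analysis,* SIAM J. Control Optim. 34 (1996), 1300–1314.

[17] Rockafellar, R. T., and R. J-B Wets, *Variational Analysis,* Berlin: Springer, 1998.

[18] Vinter, R. B., and H. Zheng, *Necessary conditions for optimal control problems with state constraints,* Trans. Amer. Math. Soc. 350 (1998), 1181–1204.

[19] Warga, J., *Variational problems with unbounded controls,* SIAM J. Control 3 (1965), 424–438.
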